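# A Characterization of the Rate of Iterative Efficiency Improvement in Semiparametric Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) restrictions can be used to lower the variance of an estimator. Phung and Shpitser (2026) do this by projecting an influence function onto the tangent space of one restriction at a time. Cycling through the restrictions gives the efficient influence function in the limit. We ask how many passes are needed when there are many variables.

We treat undirected models with bounded degree and with conditional densities bounded above and below, on general state spaces. Let $\lambda$ be the spectral gap of the Gibbs sampler of the true distribution. Up to constants free of the dimension, the number of passes through the local Markov property needed to halve the excess variance lies between $\lambda^{-1/3}$ and $\lambda^{-1}$. The iteration is therefore fast exactly when the Gibbs sampler is, and it has a phase transition at the critical point of the planar Ising model.

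No other choice of restrictions removes the slowdown in general. In a family of binary models, exponentially many projections onto arbitrary separation statements leave the sample conditional mean inefficient by any prescribed factor. We give a different iteration, also through exact influence functions, that always needs only logarithmically many passes.

## 1 Introduction

In a semiparametric model, the asymptotic variance of a regular and asymptotically linear estimator is the variance of its influence function (IF). The smallest variance belongs to the efficient IF, which is the projection of any IF onto the tangent space (Bickel et al., 1993; Tsiatis, 2006). For models of directed acyclic graphs (DAGs), this projection is a finite sum of conditional expectations.

For other Markov models, Phung and Shpitser (2026) project onto the tangent spaces of single CI restrictions in succession, and show that the variance never increases. They also introduce the sum $\Gamma$ of the projections onto the corresponding orthocomplements. Chang et al. (2026) use the cyclic version of this iteration and show that it converges to the efficient IF, an instance of the theorem of Halperin (1962). Nabi, Guo and Liu (2026) suggest alternating projections for nested Markov models, and Wei (2026) derives efficient IFs for such models on finite state spaces. General rates for alternating projections are stated in terms of angles between subspaces (Deutsch and Hundal, 1997). We know of no work that determines how these angles behave in a large Markov model.

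The Gibbs sampler is also a product of projections (Amit, 1991; Diaconis, Khare and Saloff-Coste, 2010), although its subspaces and its limit are different. The closest precedent for our results is Koehler, Heckett and Risteski (2023), who relate the statistical efficiency of score matching and pseudolikelihood to the mixing of Langevin and Gibbs dynamics. Their converse for score matching enlarges the model by a sufficient statistic built from a bottleneck. In our problem the graph fixes the model, and the bottleneck can lie almost entirely inside its tangent space.

In this paper, we show that the rate of the iteration and the spectral gap of the Gibbs sampler bound each other, for every Markov random field with bounded degree and bounded conditional densities. The main step is to prove that a Poincaré inequality modulo the tangent space implies a full Poincaré inequality. We then apply the result to Ising models, examine other Markov properties, and give an iteration that avoids the slowdown.

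## 2 Preliminaries

We first describe the models, the iteration and the sampler.

### 2.1 Undirected Markov Models

Let $\mathcal G$ be an undirected graph on a set $V$ of $n$ vertices. Write $\mathrm{ne}(v)$ for the neighbors of $v$, $\mathrm{cl}(v)=\mathrm{ne}(v)\cup\{v\}$, and $\mathcal C$ for the family of nonempty complete sets. Each $X_v$ takes values in a standard Borel space with a reference probability measure $\mu_v$ that is not a point mass. The model consists of the positive densities with respect to $\mu=\bigotimes_v\mu_v$ that satisfy the *local statements*

$$X_v\perp\!\!\!\perp X_{V\setminus \mathrm{cl}(v)}\mid X_{\mathrm{ne}(v)},\qquad v\in V.$$

By positivity, they also satisfy the *global statements* $X_A\perp\!\!\!\perp X_B\mid X_Z$, where $Z$ separates $A$ from $B$ (Lauritzen, 1996). We assume the following throughout.

**Assumption 1.** The graph is not complete and has degrees at most $\Delta$, where $\Delta\ge1$. The true density $p_0$ lies in the model, and $\kappa^{-1}\le p_0(x_v\mid x_{V\setminus v})\le\kappa$ for all $v$ and $x$.

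This allows strong dependence, such as the Ising model at any fixed temperature. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Semi-parametric Inference

Norms and inner products are those of $L^2(p_0)$. Let $\mathcal H$ be its mean-zero subspace, $\mathcal T\subseteq\mathcal H$ the tangent space, and $E_W=\mathbb E[\,\cdot\mid X_W]$. The IFs of a target parameter form the set $\varphi_{\rm eff}+\mathcal T^\perp$, where $\varphi_{\rm eff}\in\mathcal T$. The *excess variance* of an IF $\varphi$ is

$$\|\varphi\|^2-\|\varphi_{\rm eff}\|^2=\|\varphi-\varphi_{\rm eff}\|^2 .$$

Every bounded $\varphi\in\mathcal H$ is an IF of some target, namely $p\mapsto\mathbb E_p[\varphi]$.

For a global statement, the operator

$$\Pi_{A,B\mid Z}=E_{A\cup B\cup Z}-E_{A\cup Z}-E_{B\cup Z}+E_Z\tag{1}$$

is an orthogonal projection that annihilates all scores (Phung and Shpitser, 2026, Lemma 1). An *improvement step* replaces $\varphi$ by the IF $\varphi-\Pi_{A,B\mid Z}\varphi$. For the local statement of $v$, the projection is

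$$\Pi_v=D_v-P_v,\qquad D_v=I-E_{V\setminus v},\qquad P_v=E_{\mathrm{cl}(v)}-E_{\mathrm{ne}(v)}.$$

A *sweep* applies each local statement once, in a fixed order. Let $N$ be the least number of sweeps that at least halves the excess variance of every IF of every target. Our bounds hold for every order. Finally, put

$$\Gamma=\sum_v\Pi_v,\qquad \gamma=\inf_{0\ne h\in\mathcal T^\perp}\frac{\langle h,\Gamma h\rangle}{\|h\|^2}.$$

### 2.3 The Gibbs Sampler

The Gibbs sampler redraws each $X_v$, at rate one, from its conditional distribution given the other variables. Its Dirichlet form and spectral gap are

$$\mathcal E(f)=\sum_v\|D_vf\|^2,\qquad \lambda=\inf_{\operatorname{Var}f>0}\frac{\mathcal E(f)}{\operatorname{Var}f}.$$

Under Assumption 1 we have $0<\lambda\le1$, but $\lambda$ can be exponentially small in $n$.

## 3 The Rate of Improvement and the Spectrum of $\Gamma$

### 3.1 A Worked Example

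Let $\mu_v f$ denote $f$ with $x_v$ integrated against $\mu_v$, and let $\partial_v=I-\mu_v$. The operators $H_S=\prod_{v\in S}\partial_v\prod_{v\notin S}\mu_v$ give the Hoeffding decomposition $f=\sum_{S\subseteq V}H_Sf$, which is orthogonal in $L^2(\mu)$.

Suppose that $p_0\equiv1$, so the variables are independent. Then $\Pi_v$ is the sum of the $H_S$ with $v\in S\not\subseteq\mathrm{cl}(v)$. Hence $\Gamma$ multiplies $H_Sf$ by the number of vertices of $S$ that are not adjacent to all other vertices of $S$. This number is zero when $S$ is complete and at least two otherwise. One sweep deletes exactly the components indexed by incomplete sets.

Under dependence the $H_S$ are no longer orthogonal, but part of this picture survives. Let $\mathcal S$ be the closed space of functions $t$ with $H_St=0$ for all incomplete $S$. These are the sums of square integrable functions of complete sets. Choose a vertex $v(S)\in S$ for each $S\in\mathcal C$, and define

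$$Rh=(I-E_\emptyset)\sum_{S\in\mathcal C}H_SP_{v(S)}h .\tag{2}$$

The next lemma is a quantitative, linearized form of the Hammersley–Clifford theorem.

**Lemma 1.** *We have $\mathcal T=\mathcal S\cap\mathcal H=\ker\Gamma\cap\mathcal H$. The operator $R$ maps $\mathcal H$ into $\mathcal T$ and fixes $\mathcal T$. For all $h\in\mathcal H$,*

$$\mathcal E(h-Rh)\le C\langle h,\Gamma h\rangle,\qquad \|Rh\|^2\le Cn\|h\|^2 .$$

The projections $\Pi_u$ and $\Pi_v$ commute whenever $u$ and $v$ are not adjacent. Because of this, $\gamma$ determines the number of sweeps.

**Lemma 2.** *Each sweep divides the excess variance by at least $1+\gamma/\Delta^2$. If $r<1/(12\gamma)$, there is an IF whose excess variance is not halved by any sequence of local steps that uses each statement at most $r$ times. Hence*

$$\frac1{12\gamma}\le N\le\left\lceil\frac{\Delta^2}{\gamma}\right\rceil .$$

All proofs are in the Supplementary Material.

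### 3.2 Obstacles to a converse

Lemma 1 shows that a fast sampler gives a fast iteration. Indeed, for $h\in\mathcal T^\perp$,

$$\|h\|^2\le\|h-Rh\|^2\le\lambda^{-1}\mathcal E(h-Rh)\le C\lambda^{-1}\langle h,\Gamma h\rangle,\tag{3}$$

so $\gamma\ge c\lambda$.

For the converse, one would like to insert a slow mode $f$ of the sampler into the inequality $\langle f,\Gamma f\rangle\le\mathcal E(f)$. However, the denominator in $\gamma$ is then the squared distance from $f$ to $\mathcal T$, which may be much smaller than $\operatorname{Var}f$. Slow modes are often close to averages of local functions, and these averages are scores. Passing to a nonlinear function of $f$ does not help when $f$ takes only two values.

## 4 The Rate of Improvement and the Gibbs Sampler

### 4.1 A worked example: a ferromagnet

Consider the Ising model $p_0(\sigma)\propto\exp(\beta\sum_{u-v}\sigma_u\sigma_v)$, with $\sigma_v=\pm1$, on an expander graph and with $\beta$ large. Its slow mode is the sign of $\sum_v\sigma_v$. This sign is within squared distance $O(1/n)$ of a multiple of $\sum_v\sigma_v$, which is a score. The obstacle above is real in this model.

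**Lemma 3.** *There are Ising models, with $\Delta,\kappa$ fixed and $n\to\infty$, for which $\gamma\ge cn\lambda$. On the other hand, two independent copies of any distribution satisfying Assumption 1, on two disjoint copies of its graph, have $\gamma\le2\lambda$.*

### 4.2 Main Result

Thus $\gamma$ and $\lambda$ need not have the same order. Nevertheless, neither can be small unless the other is.

**Theorem 4.** *Under Assumption 1,*

$$c\lambda\le\gamma\le C\min\{\lambda^{1/3},\,n\lambda\}.$$

*Consequently,*

$$c\max\{\lambda^{-1/3},\,(n\lambda)^{-1}\}\le N\le C\lambda^{-1}.$$

*Proof Sketch.* Take $f$ with values in $[0,1]$ that equals $0$ or $1$ outside an event of small probability $\omega$. Its projection $t$ onto $\mathcal S$ has energy $\mathcal E(t)\le C\mathcal E(f)/\gamma$. Since $t$ is a sum of local terms, its energy is spread over the sample space, and only a fraction of about $\omega$ lies where $t$ is near $1/2$. Rounding $t$ towards $\{0,1\}$ discards the rest.

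If $\omega$ is much smaller than $\gamma$, projecting and rounding therefore halves the energy while barely changing $f$. Repeating this would give functions with vanishing energy and nonvanishing variance, which is impossible. So such an $f$ cannot have very small energy. Cutting a general function into about $1/\gamma$ slices of this kind gives $\lambda\ge c\gamma^3$. $\square$

Along any sequence of models with $\Delta$ and $\kappa$ fixed, $N$ is bounded if and only if $1/\lambda$ is. The same equivalence holds for at most polynomial growth and for at least exponential growth. By Lemma 3, the bounds $c\lambda$ and $Cn\lambda$ are both attained.

Both bounds in Assumption 1 are needed. If $\mathcal G$ is a complete graph together with one isolated vertex, a single restriction defines the model, so $N=1$. Yet $\lambda$ can be made arbitrarily small, either by a low temperature Curie–Weiss model on a large clique or by one very strong edge.

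## 5 Applications

### 5.1 Phase Transitions

Theorem 4 turns known results about the sampler into results about the iteration.

**Weak dependence.** If the Dobrushin interdependence matrix of $p_0$ has spectral radius $r<1$, then $\lambda\ge1-r$ (Wu, 2006, Theorem 2.1). Hence $N\le C/(1-r)$ for any number of variables, discrete or continuous.

**The square lattice.** Take the Ising model on an $L\times L$ grid with free boundary, and let $\beta_c=\frac12\log(1+\sqrt2)$. The middle column below is known, and the last column follows from Theorem 4. Constants may depend on $\beta$.

| Regime | $1/\lambda$ | $N$ |
|---|---|---|
| $0\le\beta<\beta_c$ | bounded | bounded |
| $\beta=\beta_c$ | between $cL^{7/4}$ and $L^{C}$ | between $cL^{7/12}$ and $L^{C}$ |
| $\beta>\beta_c$ | at least $ce^{cL}$ | at least $ce^{cL}$ |

For the first row see Martinelli, Olivieri and Schonmann (1994) and Bauerschmidt and Dagallier (2024). The second is from Lubetzky and Sly (2012), and the third follows from Chayes, Chayes and Schonmann (1987).

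**Trees.** For the Ising model on a complete $b$-ary tree, $1/\lambda$ is bounded when $b\tanh^2\beta<1$. It grows at least as a power of $n$ when $b\tanh^2\beta>1$, with an exponent that tends to infinity with $\beta$ (Berger et al., 2005). The same therefore holds for $N$. A tree model is also a DAG model, and one pass through the ordered local Markov property of the DAG reaches $\varphi_{\rm eff}$ exactly. So two lists of restrictions with the same orthocomplement can differ in speed by any power of $n$.

### 5.2 Other Markov Properties

The tree example suggests choosing the restrictions more carefully. In general no choice works, even for the conditional mean, which is the running example of Phung and Shpitser.

**Theorem 5.** *Fix $\rho>1$ and $\epsilon>0$. There is a $\kappa$ such that, for infinitely many $n$, some binary model on $n$ vertices satisfies Assumption 1 with $\Delta=5$ and has variables $A,D$ with the following properties for the target $\mathbb E[D\mid A=1]$.*

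1. *The efficient IF has variance $1$, and the IF $\varphi_0$ of the sample conditional mean has variance $\rho$.*
2. *Every IF obtained from $\varphi_0$ by at most $e^{n/8}$ improvement steps, using any global statements in any order, has variance at least $\rho-\epsilon$.*

The model has two ferromagnets, and $\varphi_0$ is close to a function of their two phases. The graph is built so that no complete set carries information about both phases. However, for every separation, one side together with the separator reveals both.

### 5.3 Improving Efficiency at Every Temperature

The slowdown can be avoided by working inside $\mathcal T$. Backfitting (Breiman and Friedman, 1985; Bickel et al., 1993) does this, but its iterates need not be IFs. The adjoint of $R$ on $\mathcal H$ corrects them. Writing $p_W$ for the marginal density of $X_W$, it is

$$R^*r=\sum_{S\in\mathcal C}P_{v(S)}\left[\frac{H_S(p_S\,E_Sr)}{p_{\mathrm{cl}(v(S))}}\right].\tag{4}$$

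**Theorem 6.** *Let $\varphi_0$ be an IF, and let $S_1,S_2,\dots$ be independent and uniform on $\mathcal C$. Define*

$$r_0=\varphi_0,\qquad r_m=r_{m-1}-E_{S_m}r_{m-1},\qquad \tilde\varphi_m=\varphi_0-r_m+R^*r_m .$$

*Every $\tilde\varphi_m$ is an IF of the same target. Its excess variance, averaged over $S_1,\dots,S_m$, is at most $Cn\,e^{-cm/n}\|\varphi_{\rm eff}\|^2$.*

Thus $O(n\log(n/\epsilon))$ steps bring the expected variance within a factor $1+\epsilon$ of the efficiency bound, whatever the value of $\lambda$. This includes the models of Theorem 5.

## 6 Conclusion

In Markov random fields satisfying Assumption 1, improving an IF one local restriction at a time is fast exactly when the Gibbs sampler is fast. Some models defeat every list of separation statements, while corrected backfitting is fast in all of them.

We have not shown that the exponent $1/3$ is optimal. Our results also count exact conditional expectations under $p_0$, and do not address the error from estimating them. The corresponding rates for chain graphs and mixed graphs remain open.

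## References

- Aharonov, D., Arad, I., Landau, Z. and Vazirani, U. (2009). The detectability lemma and quantum gap amplification. *STOC*.
- Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.* 38.
- Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93.
- Bauerschmidt, R. and Dagallier, B. (2024). Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77.
- Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* 131.
- Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*.
- Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.
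- Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA* 80.
- Chang, T.-H., Miles, C., Shpitser, I., Tchetgen Tchetgen, E. and Malinsky, D. (2026). Exploiting independence constraints for efficient estimation of bounds on causal effects in the presence of unmeasured confounding. arXiv:2605.11515.
- Chayes, J., Chayes, L. and Schonmann, R. (1987). Exponential decay of connectivities in the two-dimensional Ising model. *J. Stat. Phys.* 49.
- Deutsch, F. and Hundal, H. (1997). The rate of convergence for the method of alternating projections, II. *J. Math. Anal. Appl.* 205.
- Diaconis, P., Khare, K. and Saloff-Coste, L. (2010). Stochastic alternating projections. *Illinois J. Math.* 54.
- Edwards, R. and Sokal, A. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.
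- Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
- Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.
- Halperin, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* 23.
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*; arXiv:2210.00726.
- Lauritzen, S. (1996). *Graphical Models*.
- Lubetzky, E. and Sly, A. (2012). Critical Ising on the square lattice mixes in polynomial time. *Comm. Math. Phys.* 313.
- Martinelli, F., Olivieri, E. and Schonmann, R. (1994). For 2-D lattice spin systems weak mixing implies strong mixing. *Comm. Math. Phys.* 165.
- Maz'ya, V. (1985). *Sobolev Spaces*.
- Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.
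- Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. *UAI*; arXiv:2607.23439.
- Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
- Tsiatis, A. (2006). *Semiparametric Theory and Missing Data*.
- van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.
- Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.
- Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34.

# Supplementary Material

## A Additional Details about the Operators

**Comparison with $\mu$.** Changing one coordinate changes $p_0$ by a factor of at most $\kappa^2$. Hence $c\le p_0(x_W\mid x_{V\setminus W})\le C$ whenever $|W|\le2\Delta+2$. For such $W$, any $F\ge0$, and $X'\sim\mu$ independent of $X$,

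$$\mathbb E F(X)\asymp\mathbb E F(X'_W,X_{V\setminus W}).\tag{5}$$

In particular, $\|f\|\asymp\|f\|_\mu$ for functions of $X_W$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. By Jensen's inequality and (5), $\partial_v$ has operator norm at most $C$. Both $D_v$ and $\partial_v$ annihilate functions of $X_{V\setminus v}$, so $D_v=D_v\partial_v$ and $\partial_v=\partial_vD_v$. Therefore

$$\|D_vf\|\le\|\partial_vf\|\le C\|D_vf\|.\tag{6}$$

For fixed $n$, the norms $\|\cdot\|$ and $\|\cdot\|_\mu$ are equivalent on all functions. Since $\operatorname{Var}_\mu f\le\sum_v\|\partial_vf\|_\mu^2$, we get $\lambda>0$. Testing a function of one variable gives $\lambda\le1$.

**Commutation.** The local statement of $v$ gives $P_v=D_vE_{\mathrm{cl}(v)}=E_{\mathrm{cl}(v)}D_v$. So $D_v$ is the orthogonal sum of the projections $P_v$ and $\Pi_v$.

Let $u\ne v$ be nonadjacent. Then $X_u$ and $X_v$ are independent given the other variables, so $D_u$ and $D_v$ commute. Functions in the range of $P_v$ do not depend on $x_u$, so $D_uP_v=0$. It follows that $P_vD_u=0$ and $P_uP_v=0$, and by symmetry

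$$\Pi_u\Pi_v=D_uD_v=\Pi_v\Pi_u.\tag{7}$$

Color $\mathcal G$ properly with $\Delta+1$ colors. The $P_v$ of one color have orthogonal ranges, so

$$\sum_v\|P_vf\|^2\le(\Delta+1)\|f\|^2.\tag{8}$$

**Sums of local functions.** Each vertex lies in at most $2^\Delta$ complete sets. For $t\in\mathcal S$, the function $\partial_vt=\sum_{S\in\mathcal C,\,S\ni v}H_St$ depends only on $X_{\mathrm{cl}(v)}$. Hence $D_vt=P_vt$ and $\Pi_vt=0$. By (5), (6) and orthogonality in $L^2(\mu)$,

$$\mathcal E(t)=\sum_v\|P_vt\|^2\asymp\sum_{S\in\mathcal C}\|H_St\|^2 .\tag{9}$$

Using (8) for the lower bound and Cauchy–Schwarz for the upper bound,

$$c\,\mathcal E(t)\le\operatorname{Var}t\le Cn\,\mathcal E(t),\qquad t\in\mathcal S.\tag{10}$$

**Products of projections.** Let $Q_1,\dots,Q_m$ be orthogonal projections, $h_0=h$ and $h_j=(I-Q_j)h_{j-1}$. The decomposition $h-h_j=Q_jh+(I-Q_j)(h-h_{j-1})$ is orthogonal. By induction,

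$$\|h-h_m\|^2\le\sum_{j=1}^m\|Q_jh\|^2.\tag{11}$$

This inequality is familiar from quantum union bounds (Gao, 2015).

## B Proofs in Section 3

**Proof of Lemma 1.** Clearly $Rh\in\mathcal S\cap\mathcal H$. Put $s_v=P_vh$ and $e_v=\|\Pi_vh\|$. Since $\partial_v(h-s_v)=\partial_v\Pi_vh$,

$$\|\partial_v(h-s_v)\|\le Ce_v.\tag{12}$$

For adjacent $u,v$, the function

$$\partial_u\partial_v(s_u-s_v)=\partial_u\partial_v(h-s_v)-\partial_v\partial_u(h-s_u)$$

has norm at most $C(e_u+e_v)$ and depends on at most $2\Delta$ variables. By (5),

$$\|H_S(s_u-s_v)\|_\mu\le C(e_u+e_v)\quad\text{whenever }u,v\in S.\tag{13}$$

Fix $v$ and $S$ with $v\in S\subseteq\mathrm{cl}(v)$. We claim that $H_SRh=H_Ss_u$ for some $u\in S$. If $S$ is complete, take $u=v(S)$. Otherwise, take $u\in S$ with $S\not\subseteq\mathrm{cl}(u)$, and both sides vanish.

Either $u=v$ or $u$ is adjacent to $v$, so (13) bounds $H_S(s_v-Rh)$. These sets $S$, at most $2^\Delta$ in number, are the only ones that contribute to $\partial_v(s_v-Rh)$. With (5), (6) and (12), this gives

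$$\|D_v(h-Rh)\|^2\le C\sum_{u\in\mathrm{cl}(v)}e_u^2 .$$

Summing over $v$ proves the first inequality. By Cauchy–Schwarz, (5) and (8),

$$\|Rh\|^2\le|\mathcal C|\sum_{S\in\mathcal C}\|H_Ss_{v(S)}\|^2\le Cn\sum_v\|s_v\|^2\le Cn\|h\|^2 .$$

It remains to identify $\mathcal T$. Each $\Pi_v$ annihilates scores, so $\mathcal T\subseteq\ker\Gamma$. If $h\in\ker\Gamma\cap\mathcal H$, then $\mathcal E(h-Rh)=0$, so $h=Rh\in\mathcal S$.

Finally, let $t\in\mathcal H$ be a sum of bounded functions of complete sets. The densities proportional to $p_0e^{\varepsilon t}$ satisfy the local statements and have score $t$. Such $t$ are dense in $\mathcal S\cap\mathcal H$, so $\mathcal S\cap\mathcal H\subseteq\mathcal T$. $\square$

**Proof of Lemma 2.** Improvement steps fix $\varphi_{\rm eff}$ and preserve $\mathcal T^\perp$, so it suffices to follow $h=\varphi-\varphi_{\rm eff}$. Given (7), the first claim is the detectability lemma of Aharonov et al. (2009). We repeat the proof of Anshu, Arad and Vidick (2016).

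Number the vertices in sweep order. Put $h_0=h$, $h_j=(I-\Pi_j)h_{j-1}$ and $d_j=\|\Pi_jh_{j-1}\|$, so that $\sum_jd_j^2=\|h\|^2-\|h_n\|^2$. We have $\Pi_vh_v=0$. A later step $j$ increases $\|\Pi_vh_{j-1}\|$ by at most $d_j$, and by (7) does not increase it unless $j\in\mathrm{ne}(v)$. Thus $\|\Pi_vh_n\|\le\sum_{j\in\mathrm{ne}(v)}d_j$, and

$$\gamma\|h_n\|^2\le\sum_v\|\Pi_vh_n\|^2\le\Delta^2\big(\|h\|^2-\|h_n\|^2\big).$$

This is the first claim. Bernoulli's inequality gives the upper bound on $N$.

Now let $r<1/(12\gamma)$. Bounded functions are dense, so some bounded $\varphi\in\mathcal H$ has a component $h$ in $\mathcal T^\perp$ with $r\langle h,\Gamma h\rangle<\|h\|^2/12$. By (11), any sequence using each local statement at most $r$ times leaves excess variance at least $(1-12^{-1/2})^2\|h\|^2>\|h\|^2/2$. $\square$

## C Proofs in Section 4

### C.1 Proof of Theorem 4

The lower bound on $\gamma$ is (3), and the bounds on $N$ follow from those on $\gamma$ by Lemma 2. We prove the upper bounds on $\gamma$ through three lemmas.

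**Lemma 7.** *We have $\gamma\le2\Delta+2$. If $t$ is the orthogonal projection of $f\in L^2(p_0)$ onto $\mathcal S$, then*

$$\|f-t\|^2\le\mathcal E(f)/\gamma,\qquad \mathcal E(t)\le C\mathcal E(f)/\gamma .$$

*Proof.* Take nonadjacent $u\ne v$ and bounded functions $a(x_u)$, $b(x_v)$ of positive variance. Let $h=D_uD_v(ab)=(D_ua)(D_vb)$. Its second moment given $X_{V\setminus\{u,v\}}$ is a product of two positive conditional variances, so $h\ne0$. It lies in $\mathcal T^\perp$ by (7), and it depends on at most $2\Delta+2$ variables. Hence $\langle h,\Gamma h\rangle\le\mathcal E(h)\le(2\Delta+2)\|h\|^2$.

Since $f-t\in\mathcal T^\perp$ and $\Gamma t=0$, we have $\gamma\|f-t\|^2\le\langle f,\Gamma f\rangle\le\mathcal E(f)$. By (8) and (9),

$$\mathcal E(t)\le2\sum_v\|P_vf\|^2+2\sum_v\|P_v(f-t)\|^2\le2\mathcal E(f)+2(\Delta+1)\mathcal E(f)/\gamma .$$

The bound on $\gamma$ completes the proof. $\square$

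Lemma 7 and (10) give $\operatorname{Var}f=\operatorname{Var}t+\|f-t\|^2\le Cn\,\mathcal E(f)/\gamma$. This proves $\gamma\le Cn\lambda$.

For $f$ with values in $[0,1]$, put $\omega(f)=\mathbb P(0<f<1)$.

**Lemma 8.** *There is $K\ge\Delta+1$, depending only on $\Delta$ and $\kappa$, with the following property. Let $f$ take values in $[0,1]$, and put $b=K\mathcal E(f)/\gamma$. Then there is $f^+$ with values in $[0,1]$ such that*

$$\mathbb P\big(f\in\{0,1\},\ f^+\ne f\big)\le b,\qquad \mathcal E(f^+)\le b\,\big(\omega(f)+b\big).$$

*Proof.* Let $t$ be as in Lemma 7, and put $t_S=H_St$. By (9),

$$\sum_{S\in\mathcal C}\|t_S\|^2\le C\mathcal E(f)/\gamma.\tag{14}$$

With $\eta=1/(16(\Delta+1)2^\Delta)$, define

$$\tilde t=t_\emptyset+\sum_{S\in\mathcal C}t_S\,\mathbb I(|t_S|\le\eta).$$

At most $(\Delta+1)2^\Delta$ complete sets meet $\mathrm{cl}(v)$. So changing the coordinates in one set $\mathrm{cl}(v)$ changes $\tilde t$ by at most $1/8$.

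Let $B=\{|\tilde t-f|\ge1/8\}$. By Markov's inequality,

$$\mathbb P(B)\le\eta^{-2}\sum_{S\in\mathcal C}\|t_S\|^2+64\|t-f\|^2\le C\mathcal E(f)/\gamma.\tag{15}$$

Let $g$ be $0$ on $(-\infty,3/8]$, $1$ on $[5/8,\infty)$, and linear in between. Set $f^+=g(\tilde t)$. If $f\in\{0,1\}$ and $B$ fails, then $f^+=f$ and $\tilde t\notin[1/8,7/8]$. This gives the first claim, and also

$$\mathbb P(1/8\le\tilde t\le7/8)\le\omega(f)+\mathbb P(B).\tag{16}$$

To bound the energy, fix $v$ and define

$$w_v(x)=\int\big(\tilde t(x)-\tilde t(x'_v,x_{V\setminus v})\big)^2\,d\mu_v(x'_v),$$

$$q_v(x)=\mu\big\{x':\ 1/8\le\tilde t(x'_{\mathrm{cl}(v)},x_{V\setminus\mathrm{cl}(v)})\le7/8\big\}.$$

The function $w_v$ depends only on $x_{\mathrm{cl}(v)}$, and $q_v$ depends only on the other coordinates.

Changing $x_v$ can change $f^+(x)$ only if $1/4\le\tilde t(x)\le3/4$, and in that case $q_v(x)=1$. Since $g$ is $4$-Lipschitz, Jensen's inequality gives $(\partial_vf^+)^2\le16\,w_vq_v$. Apply (6), and then (5) twice with $W=\mathrm{cl}(v)$:

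$$\|D_vf^+\|^2\le16\,\mathbb E[w_vq_v]\le C\Big(\int w_v\,d\mu\Big)\mathbb E[q_v]\le C\Big(\int w_v\,d\mu\Big)\mathbb P(1/8\le\tilde t\le7/8).$$

Only the terms with $S\ni v$ enter $w_v$, so $\int w_v\,d\mu\le C\sum_{S\ni v}\|t_S\|^2$. Summing over $v$ and using (14)–(16) proves the second claim for large enough $K$. $\square$

Put $\delta=\gamma/(4K)$. By Lemma 7, $\delta\le1/2$. The next proof is an iteration in the style of De Giorgi.

**Lemma 9.** *If $f$ takes values in $[0,1]$ and $\omega(f)\le\delta$, then*

$$\mathcal E(f)\ge2\delta\min\{\delta,\ \mathbb P(f=0),\ \mathbb P(f=1)\}.$$

*Proof.* Let $f_0=f$, $f_{j+1}=f_j^+$ and $b_j=\mathcal E(f_j)/(4\delta)$. Lemma 8 gives

$$\omega(f_{j+1})\le\omega(f_j)+b_j,\qquad b_{j+1}\le b_j\,\frac{\omega(f_j)+b_j}{4\delta}.$$

Suppose the claim fails, so that $2b_0<\min\{\delta,\mathbb P(f=0),\mathbb P(f=1)\}$. If $b_i\le2^{-i}b_0$ for all $i\le j$, then $\omega(f_j)+b_j\le\delta+2b_0\le2\delta$, and so $b_{j+1}\le b_j/2$. By induction, $b_j\le2^{-j}b_0$ for all $j$, and $\mathcal E(f_j)\to0$. However,

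$$\operatorname{Var}f_j\ge\mathbb P(f_j=0)\,\mathbb P(f_j=1)\ge\big(\mathbb P(f=0)-2b_0\big)\big(\mathbb P(f=1)-2b_0\big)>0 .$$

This contradicts $\lambda>0$. $\square$

We finish by the truncation method of Maz'ya (1985). Let $f\in L^2(p_0)$ have median $0$. For $0\le a<b$, let $f_{a,b}=\min\{\max\{f,a\},b\}-a$.

The quantity $\|D_vf\|^2$ is half the mean squared change in $f$ when $X_v$ is redrawn. Hence $\sum\mathcal E(f_{a,b})\le\mathcal E(f)$ for any family of disjoint intervals $(a,b)$. If $\mathbb P(a<f<b)\le\delta$, then Lemma 9 applies to $f_{a,b}/(b-a)$. Since $\mathbb P(f\le a)\ge1/2\ge\delta$, it gives

$$\mathcal E(f_{a,b})\ge2\delta(b-a)^2\min\{\delta,\ \mathbb P(f\ge b)\}.\tag{17}$$

*The bulk.* Let $J=\lceil1/(2\delta)\rceil$ and $a_j=\inf\{a\ge0:\mathbb P(f>a)\le j\delta\}$, so that $a_1\ge\dots\ge a_J=0$. We have $\mathbb P(f>a_j)\le j\delta$, and $\mathbb P(f\ge a_j)\ge j\delta$ when $a_j>0$. Thus (17) applies to each nonempty interval $(a_{j+1},a_j)$, with the minimum equal to $\delta$. By Cauchy–Schwarz and $J-1\le1/(2\delta)$,

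$$\mathcal E(f)\ge2\delta^2\sum_{j<J}(a_j-a_{j+1})^2\ge4\delta^3a_1^2 .$$

*The tail.* Let $Y=(f-a_1)_+$, so that $\mathbb P(Y>0)\le\delta$. Apply (17) to the intervals $(a_1+2^k,a_1+2^{k+1})$ for $k\in\mathbb Z$:

$$\mathcal E(f)\ge2\delta\sum_k4^k\,\mathbb P(Y\ge2^{k+1})\ge\frac\delta8\,\mathbb E[Y^2].$$

Together these give

$$\mathbb E[f_+^2]\le2a_1^2+2\mathbb E[Y^2]\le\Big(\frac1{2\delta^3}+\frac{16}\delta\Big)\mathcal E(f)\le\frac{9}{2\delta^3}\,\mathcal E(f).$$

The same holds for $-f$, so $\operatorname{Var}f\le9\delta^{-3}\mathcal E(f)$. Therefore $\gamma\le4K(9\lambda)^{1/3}$. $\square$

### C.2 Proof of Lemma 3

For the second claim, the product of two copies has the same gap $\lambda$ as one copy. For a mean-zero, unit-norm function $f$ of one copy, $h=f\otimes f$ is orthogonal to every function of a complete set. Also $\langle h,\Gamma h\rangle\le\mathcal E(h)=2\mathcal E(f)$. Hence $\gamma\le2\lambda$.

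For the first claim, take $\Delta=500$ and $n$ large and odd. Choose a $\Delta$-regular graph whose adjacency eigenvalues, other than the largest, are at most $\Delta/10$ in absolute value (Friedman, 2008). Every set $Q$ with $|Q|\le n/2$ then has at least $|Q|$ outgoing edges.

Let $\beta$ be a large constant, $b=\beta\Delta/2$, $M=\sum_v\sigma_v$ and $s=\operatorname{sign}M$. The log weight $\beta\sum_{u-v}\sigma_u\sigma_v$ is within $bn/10$ of $bM^2/n$, and it equals $bn$ at the two constant configurations. Hence $\mathbb E|M|\ge n/4$, and

$$\lambda\le\mathcal E(s)\le Cn\,\mathbb P(|M|=1)\le Cn2^ne^{-9bn/10}.$$

*Relaxation within a phase.* Join each $\sigma$ to the constant configuration with its majority sign by flipping the minority spins one at a time. Along this path $|M|$ increases, so every state has probability at least $e^{-bn/5}p_0(\sigma)$. Apply Cauchy–Schwarz along each path and sum over $\sigma$. For large $\beta$,

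$$\|f-\mathbb E[f\mid s]\|^2\le Cn2^ne^{bn/5}\,\mathcal E(f)\le\frac{C\,\mathcal E(f)}{n\lambda}.\tag{18}$$

*The phase is nearly a score.* We use a disagreement argument (van den Berg, 1993). Let $\sigma'$ be an independent copy with sum $M'$, and let $U=\{v:\sigma_v\ne\sigma'_v\}$. Exchanging the two copies on a connected component $Q$ of $U$ preserves their joint law and $U$. It reverses the contribution of $Q$ to $M-M'$. Hence $\mathbb E[(M-M')^2\mid U]\le4\sum_Q|Q|^2$.

Replacing $\sigma'$ by $-\sigma'$ complements $U$ and preserves $|M'|$. Therefore

$$\operatorname{Var}|M|=\mathbb E\big[(|M|-|M'|)^2;\,|U|<n/2\big]\le4\,\mathbb E\sum_{Q:\,|Q|<n/2}|Q|^2 .$$

In the coupling of Edwards and Sokal (1988), an edge with unequal spins is closed. Each edge is closed with probability at most $2e^{-2\beta}$ given the states of the other edges. If $Q$ is a component of $U$, each outgoing edge has unequal spins in one of the copies. For $|Q|<n/2$, this has probability at most $(4e^{-2\beta})^{|Q|}$.

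There are at most $n(e\Delta)^j$ connected sets of size $j$. So $\operatorname{Var}|M|\le Cn$ for large $\beta$, and

$$\Big\|s-\frac{M}{\mathbb E|M|}\Big\|^2=\frac{\operatorname{Var}|M|}{(\mathbb E|M|)^2}\le\frac Cn.\tag{19}$$

Write $\mathbb E[f\mid s]=a_0+a_1s$, where $a_1^2\le\operatorname{Var}f\le\mathcal E(f)/\lambda$. By (18) and (19), the squared distance from $f$ to $\mathcal S$ is at most $C\mathcal E(f)/(n\lambda)$. For $h\in\mathcal T^\perp$, apply this to $f=h-Rh$. Lemma 1 gives $\|h\|^2\le C\langle h,\Gamma h\rangle/(n\lambda)$. $\square$

## D Proofs in Section 5

### D.1 Proof of Theorem 5

**The model.** There is $\alpha\in(0,1]$ such that, for infinitely many $k$, some cubic graph $F$ on $k$ vertices has at least $\alpha|U|$ edges leaving every set $U$ with $|U|\le k/2$ (Bollobás, 1988). Label its vertices by the integers modulo $k$; vertex $1$ is chosen below.

Take $n=4k$ variables $\sigma_i,\tau_i,\zeta_i,\zeta'_i\in\{\pm1\}$. The graph $\mathcal G$ consists of:

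- a copy of $F$ on the $\sigma_i$ and another on the $\tau_i$;
- the triangles $\{\sigma_i,\zeta_i,\zeta_i'\}$;
- the edges $\zeta_i-\tau_i$ and $\zeta'_i-\tau_{i+1}$.

Its degrees are at most $5$. Let

$$p_0\propto\exp\Big(\beta\sum_{i-j\text{ in }F}(\sigma_i\sigma_j+\tau_i\tau_j)+\beta\sum_i\sigma_i\zeta_i\zeta'_i+\theta\sigma_1\Big),\qquad \frac{e^\theta}{e^\theta+e^{-\theta}}=\frac1\rho .$$

Assumption 1 holds with $\kappa$ depending only on $\beta$ and $\rho$.

The vector $\tau$ is independent of the other variables and has mean zero, and $\mathbb P(\sigma_1=1)=1/\rho$. The products $\xi_i=\sigma_i\zeta_i\zeta'_i$ are independent, with $\mathbb P(\xi_i=-1)\le e^{-2\beta}$. Flipping $\zeta_i$ and $\zeta'_i$ together preserves $p_0$, so each of them alone is independent of $(\sigma,\tau)$.

**The efficiency bound.** Take $A=\sigma_1$ and $D=\tau_1$. Then $\varphi_0=\rho\,\mathbb I(\sigma_1=1)\,\tau_1$, which has variance $\rho$. We claim that

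$$\varphi_0-\tau_1=\big(\rho\,\mathbb I(\sigma_1=1)-1\big)\,\tau_1$$

is orthogonal to every function of a complete set. If the set contains no $\tau_i$, this holds because $\tau_1$ is centered and independent of the other factors. Otherwise, the set consists of some $\tau_i$ and at most one $\zeta_i$ or $\zeta'_i$. Then the first factor is centered and independent of the others.

By Lemma 1, $\varphi_{\rm eff}=\tau_1$, which has variance $1$.

**The phases.** Fix $0<d<\alpha/52$. Let $s$ and $s'$ be the signs of $\sum_i\sigma_i$ and $\sum_i\tau_i$, with the sign of $0$ equal to $0$. Let $\mathcal A$ be the event that each of the sets $\{i:\sigma_i\ne s\}$, $\{i:\tau_i\ne s'\}$ and $\{i:\xi_i=-1\}$ has at most $dk$ elements.

Consider a value of $\sigma$ or $\tau$ with more than $dk$ spins of each sign. Its marginal probability is at most $e^{-2\beta\alpha dk}$ times that of the constant configuration with the same first spin. Hence

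$$\mathbb P(\mathcal A^c)\le3\cdot2^ke^{-2\beta\alpha dk}\le e^{-k}$$

once $\beta$ is large in terms of $d$.

The average of $\mathbb P(\tau_i\ne s')$ over $i$ is at most $d+e^{-k}$. The law of $\tau$ on $F$ does not depend on the labels, so we may choose vertex $1$ to satisfy this bound. The event $\{\sigma_1\ne s\}$ is invariant under $\sigma\mapsto-\sigma$. Its probability is therefore unaffected by $\theta$ and equals $\mathbb P(\tau_1\ne s')$. With $h=\rho\,\mathbb I(s=1)\,s'$, we get

$$\|\varphi_0-h\|^2\le8\rho^2(d+e^{-k}).\tag{20}$$

**One side of every separation reveals both phases.** Let $V_1,V_2,Z$ partition the vertices, with no edge between $V_1$ and $V_2$. We claim that, on $\mathcal A$, the pair $(s,s')$ is a function of $X_{V_1\cup Z}$ or a function of $X_{V_2\cup Z}$.

On $\mathcal A$, a majority vote over more than $2dk$ of the $\sigma_i$ gives $s$, and the same holds for the $\tau_i$ and $s'$. A majority vote over more than $4dk$ of the products $\zeta_i\zeta_i'=\sigma_i\xi_i$ also gives $s$. Consider the sets

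$$\{i:\sigma_i\in Z\},\qquad\{i:\tau_i\in Z\},\qquad\{i:\zeta_i,\zeta'_i\in Z\}.$$

Suppose one of them has more than $4dk$ elements. Then $X_Z$ determines one phase. One of $V_1\cup Z$ and $V_2\cup Z$ contains at least half of the other copy of $F$, and so determines the other phase too.

Suppose instead that all three have at most $4dk$ elements. In either copy of $F$, let $U$ be the smaller of its intersections with $V_1$ and $V_2$. Every edge of that copy leaving $U$ ends in $Z$, so $\alpha|U|\le12dk$. Thus all but at most $16dk/\alpha$ vertices of each copy lie on one side.

Say the side for $\sigma$ is $V_1$, and suppose the side for $\tau$ is $V_2$. Since $52dk/\alpha<k$, some $i$ has $\sigma_i\in V_1$, has $\tau_i,\tau_{i+1}\in V_2$, and has $\zeta_i$ or $\zeta_i'$ outside $Z$. This gives a path from $V_1$ to $V_2$ that avoids $Z$, a contradiction. So $V_1$ contains most of both copies, which proves the claim.

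**Conclusion.** Take a global statement $X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_Z$. Let $V_1$ be the union of the components of $\mathcal G-Z$ that meet $B_1$, and let $V_2=V\setminus(V_1\cup Z)$. Since $X_{V_1}\perp\!\!\!\perp X_{V_2}\mid X_Z$, the four terms of (1) cancel in pairs on any function of $X_{V_1\cup Z}$, and on any function of $X_{V_2\cup Z}$.

By the claim, $h$ agrees on $\mathcal A$ with one such function that is bounded by $\rho$. Hence

$$\|\Pi_{B_1,B_2\mid Z}\,h\|^2\le4\rho^2e^{-k}.$$

Let $W$ be a product of at most $e^{n/8}=e^{k/2}$ improvement steps. By (11), $\|Wh-h\|\le2\rho e^{-k/4}$. Since $W$ is a contraction,

$$\|W\varphi_0-\varphi_0\|\le2\|\varphi_0-h\|+2\rho e^{-k/4}.$$

Choose $d$ small in terms of $\rho$ and $\epsilon$, which fixes $\beta$ and $\kappa$. By (20), $\|W\varphi_0\|^2\ge\rho-\epsilon$ for all large $k$. $\square$

### D.2 Proof of Theorem 6

For $r\in\mathcal H$ and $v=v(S)$, self-adjointness of $H_S$ in $L^2(\mu)$ gives

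$$\langle r,H_SP_vh\rangle=\int H_S(p_SE_Sr)\,P_vh\,d\mu .$$

The integrand depends only on $x_{\mathrm{cl}(v)}$, which yields (4).

For $t\in\mathcal T$ we have $\langle R^*r_m,t\rangle=\langle r_m,Rt\rangle=\langle r_m,t\rangle$. Hence $\tilde\varphi_m-\varphi_0\in\mathcal T^\perp$, and $\tilde\varphi_m$ is an IF.

Let $z_m$ be the projection of $r_m$ onto $\mathcal T$. For $S\in\mathcal C$, the operator $E_S$ maps $\mathcal H$ into $\mathcal T$ and annihilates $\mathcal T^\perp$. Therefore

$$z_0=\varphi_{\rm eff},\qquad z_m=(I-E_{S_m})z_{m-1},\qquad \varphi_0-r_m=\varphi_{\rm eff}-z_m .$$

Since $R^*$ also annihilates $\mathcal T^\perp$, we have $\tilde\varphi_m-\varphi_{\rm eff}=R^*z_m-z_m$. By Lemma 1, the excess variance is at most $Cn\|z_m\|^2$.

For $z\in\mathcal T$, Cauchy–Schwarz with (9) and (10) gives

$$\|z\|^2=\sum_{S\in\mathcal C}\langle E_Sz,H_Sz\rangle\le C\|z\|\Big(\sum_{S\in\mathcal C}\|E_Sz\|^2\Big)^{1/2}.$$

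As $|\mathcal C|\le2^\Delta n$, the average of $\|E_Sz\|^2$ over $S$ is at least $(c/n)\|z\|^2$. As in the randomized Kaczmarz method (Strohmer and Vershynin, 2009), each step therefore multiplies the mean of $\|z_m\|^2$ by at most $1-c/n$. This proves the bound. $\square$
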